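# Sharp oscillation bounds for a viscosity splitting method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity splitting method of Zhang and Li for a convex feasibility problem. Let $\beta$ be the constant of the contraction and put $p=\pi/\arccos\beta$. Under their hypotheses, strong convergence is strengthened to a uniform inequality: the squared oscillations of the iterates over any $K$ adjacent intervals with endpoints in a fixed grid add up to $O(K^{1-2/p})$. The grid depends only on the control sequences, the error bounds and the constants of the operators. For exact steps, constant operator parameters and suitable power weights, no grid is needed. For every $\beta\in[0,1)$, the order $K^{1-2/p}$ is attained in $L^2(\mathbb R)$.

**Keywords:** Feasibility problem, viscosity method, monotone operator, fluctuation, metastability.

**2020 MSC:** 47H05, 47H09, 47J25.

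## 1. Introduction

The convex feasibility problem asks for a point common to several closed convex sets. These sets are often given indirectly, as the solutions of an equilibrium problem, the zeros of a sum of monotone operators or the fixed points of a mapping. Splitting methods treat each description separately. Adding a vanishing multiple of a contraction $f$, as in Halpern [10] and Moudafi [17], makes the iterates converge in norm. For $\Omega=EP(F)\cap(A+B)^{-1}(0)\cap \mathrm{Fix}(S)$, Zhang and Li [25, Theorem 3.1] proved that the process

$$
\begin{cases}
z_n\in C,\quad F(z_n,z)+\frac1{r_n}\langle z-z_n,z_n-x_n\rangle\ge0\quad\forall z\in C,\\
y_n=(I+s_nB)^{-1}(z_n-s_nAz_n+e_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\delta_ny_n+(1-\delta_n)Sy_n\big)
\end{cases}\tag{1.1}
$$

converges strongly to $q=P_\Omega f(q)$. Ways of relaxing the control conditions in such theorems are known; see [15, 19].

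Rates for $\|x_n-q\|$ require further assumptions, such as error bounds [2]. Without them, one can estimate residuals [18], or give a *rate of metastability*. This is a bound, in terms of $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, for an index $n$ such that the iterates vary by at most $\varepsilon$ on $[n,n+g(n)]$. Kohlenbach [12] obtained such rates for constant $f$. The recent rate of Dumitru and Leuştean [6, Theorem 5.1], also for constant $f$, iterates a modification of $g$ a number of times of order $\varepsilon^{-4}$. General contractions were treated by Körnlein [14] and by Kohlenbach and Pinto [13] through nested recursions.

More is known when Halpern's iterates are the ergodic averages of a linear operator. They then have finite quadratic variation, by a theorem of Jones, Ostrovskii and Rosenblatt [11], and so make $O(\varepsilon^{-2})$ jumps of size $\varepsilon$; see also [1].

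In this paper, we prove inequalities of the latter type for (1.1). If $f$ has constant $\beta$, the governing exponent is

$$p=\frac{\pi}{\arccos\beta}.\tag{1.2}$$

Thus $p=2,3,4$ for $\beta=0,\frac12,\frac1{\sqrt2}$. Theorem 3.1 bounds the oscillations along a grid. It contains the theorem of [25] and gives metastability after $O(\varepsilon^{-p})$ applications of $g$, each followed by rounding to the grid. Theorem 3.3 removes the grid for a fixed nonexpansive mapping, exact steps and suitable power weights. In particular, it extends the inequality of [11] to nonlinear mappings. Theorem 3.6 shows that, in infinite dimension, $p$ cannot be lowered for any $\beta$ or any admissible control sequences. We know of no earlier determination of this exponent for viscosity methods.

## 2. Preliminaries

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Fix $\alpha>0$ and $\kappa,\beta\in[0,1)$. We call the following *admissible data*.

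- $A:C\to H$ is inverse-strongly monotone: $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$.
- $B$ is maximal monotone with $D(B)\subset C$. We write $J_s=(I+sB)^{-1}$.
- $S:C\to H$ is strictly pseudocontractive: $\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2$.
- $f:H\to H$ is a $\beta$-contraction: $\|f(x)-f(y)\|\le\beta\|x-y\|$.
- $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:
  - (A1) $F(x,x)=0$;
  - (A2) $F(x,y)+F(y,x)\le0$;
  - (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
  - (A4) $F(x,\cdot)$ is convex and lower semicontinuous.
- $\Omega\ne\emptyset$, where $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$.

The control sequences are subject to two conditions.

- (C1) $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (C2) $\delta_n\ge\kappa$ and $\inf_n\min\{\gamma_n,\ r_n,\ s_n,\ 2\alpha-s_n,\ 1-\delta_n,\ \beta_n+\delta_n-\kappa\}>0$.

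Both follow from the assumptions of [25]. Throughout, $\mathbb N=\{1,2,\dots\}$, $p$ is given by (1.2), and

$$\mu=1-\beta,\qquad\theta=2/p\in(0,1],\qquad N=I-f.$$

Then $\beta=\cos(\pi\theta/2)$, the mapping $N$ is $2$-Lipschitz, and $\langle Nx-Ny,x-y\rangle\ge\mu\|x-y\|^2$.

**Lemma 2.1** ([3, 5]). *Under (A1)–(A4), for $r>0$ and $x\in H$ there is exactly one $z=T_rx\in C$ such that $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive and $\mathrm{Fix}(T_r)=EP(F)$.*

**Lemma 2.2** ([22]). *Let $\xi_n,\epsilon_n\ge0$ and $\xi_{n+1}\le(1-a_n)\xi_n+\epsilon_n$, where $a_n\in(0,1)$ and $\sum a_n=\infty$. If $\sum\epsilon_n<\infty$ or $\epsilon_n/a_n\to0$, then $\xi_n\to0$.*

The next lemma collects standard estimates. For $x\in H$, put $z=T_{r_n}x$, $y=J_{s_n}(z-s_nAz)$ and $v=\delta_ny+(1-\delta_n)Sy$. Define

$$W_nx=\frac{\beta_nx+\gamma_nv}{1-\alpha_n},\qquad D_n(x)=\|x-z\|+\|z-y\|+\|y-Sy\|.$$

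**Lemma 2.3.** *Assume (C1) and (C2). There are positive numbers $c,\Lambda_1,\Lambda_2,\dots$, depending only on $\alpha$, $\kappa$ and the control sequences, such that for all admissible data:*

*(a) $W_n$ is nonexpansive, $\|x-W_nx\|\le D_n(x)$, and $D_n$ is continuous with zero set $\Omega$;*

*(b) $\|W_nx-w\|^2\le\|x-w\|^2-cD_n(x)^2$ for $w\in\Omega$;*

*(c) $D_m(x)\le\Lambda_mD_n(x)$ for all $m,n$.*

*Proof.* For $S_\delta=\delta I+(1-\delta)S$ with $\kappa\le\delta<1$, expansion of the square gives

$$\|S_\delta u-S_\delta u'\|^2\le\|u-u'\|^2-(1-\delta)(\delta-\kappa)\|(I-S)u-(I-S)u'\|^2.$$

So $S_\delta$ is nonexpansive, and $I-S=(I-S_\kappa)/(1-\kappa)$ is $\frac2{1-\kappa}$-Lipschitz. The mapping $J_{s_n}(I-s_nA)$ is nonexpansive, with fixed point set $(A+B)^{-1}(0)$. Part (a) follows.

Let $w\in\Omega$. Monotonicity of $B$ gives $\langle z-y-s_n(Az-Aw),y-w\rangle\ge0$. Also,

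$$\langle Az-Aw,y-w\rangle\ge\alpha\|Az-Aw\|^2-\|Az-Aw\|\|z-y\|\ge-\|z-y\|^2/(4\alpha).$$

Hence $\|y-w\|^2\le\|z-w\|^2-(1-\frac{s_n}{2\alpha})\|z-y\|^2$, and therefore

$$
\begin{aligned}
\|x-w\|^2-\|W_nx-w\|^2\ge{}&\gamma_n\|x-z\|^2+\gamma_n\big(1-\tfrac{s_n}{2\alpha}\big)\|z-y\|^2\\
&+\gamma_n(1-\delta_n)(\delta_n-\kappa)\|y-Sy\|^2+\beta_n\gamma_n\|x-v\|^2.
\end{aligned}
$$

Since $(1-\delta_n)\|y-Sy\|\le\|x-z\|+\|z-y\|+\|x-v\|$, condition (C2) yields (b).

Let $z',y'$ be the points that correspond to $x$ and the index $m$. By the definitions,

$$z=T_{r_m}\big(z+\tfrac{r_m}{r_n}(x-z)\big),\qquad y=J_{s_m}\big(y+\tfrac{s_m}{s_n}(z-y)-s_mAz\big).$$

Thus $\|z'-z\|\le|1-\frac{r_m}{r_n}|\|x-z\|$ and $\|y'-y\|\le\|z'-z\|+|1-\frac{s_m}{s_n}|\|z-y\|$. As $r_n,s_n$ are bounded away from zero and $I-S$ is Lipschitz, (c) follows. □

In particular, $\Omega=\mathrm{Fix}(W_1)$ is closed and convex.

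The exponent comes from the following lemma. An estimate of the same shape for linear Galerkin methods was proved by Feischl [9]. Our proof uses a Fourier multiplier in the manner of Zames and Falb [24], together with a discrete form of the coercivity of fractional derivatives [7].

**Lemma 2.4.** *Let $f$ be a $\beta$-contraction on a real Hilbert space, and let $z_0,\dots,z_K$ be points of that space, $K\ge1$. Put $G_{ij}=\langle Nz_i,z_j-z_i\rangle$. Suppose that $|G_{ij}|\le L$ for all $i,j$, and that $G_{ij}\ge-\eta_i$ for $i<j$, where $\eta_i\ge0$ and $\sum\eta_i\le L$. Then*

$$\sum_{i=0}^{K-1}\big(\|z_{i+1}-z_i\|^2+|G_{i,i+1}|\big)\le\frac{12\pi L}{\mu}K^{1-\theta}.$$

*Proof.* For $0<\tau\le1$ and complex $|\zeta|\le1$, the binomial series gives

$$(1-\zeta)^\tau=\sum_{h\ge1}c_h(\tau)(1-\zeta^h),\qquad c_h(\tau)\ge0,\quad\sum_hc_h(\tau)=1,\quad c_1(\tau)=\tau.\tag{2.1}$$

Put $M=K+1$, extend $z_i$ with period $M$, and let

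$$Q=\sum_{h\ge1}c_h(\theta)\sum_{i=0}^K\langle Nz_i,z_i-z_{i+h}\rangle.$$

We first bound $Q$ from above. For each $h$, there are $\min\{h,M\}$ indices $i$ with $i+h>K$, and each of their terms is at most $L$. Every other term is at most $\eta_i$, and for $h=1$ it is also at most $2\eta_i-|G_{i,i+1}|$. Since $\min\{h,M\}\le2M(1-(1-1/M)^h)$, formula (2.1) yields

$$Q+\theta\sum_{i<K}|G_{i,i+1}|\le2LM^{1-\theta}+2L\le6LK^{1-\theta}.\tag{2.2}$$

For a lower bound, complexify the space. Let $\hat z(\omega)$ and $\hat f(\omega)$ be the unitary discrete Fourier transforms of $(z_i)$ and $(f(z_i))$, where $\omega\in\frac{2\pi}M\{0,\dots,K\}$. Put $d=2\sin(\omega/2)$. By (2.1), the operator $(z_i)\mapsto\big(\sum_hc_h(\theta)(z_i-z_{i+h})\big)$ has the multiplier $(1-e^{\mathrm i\omega})^\theta=d^\theta e^{\mathrm i\theta(\omega-\pi)/2}$. Hence

$$Q\ge\sum_\omega d^\theta\cos\frac{\theta(\pi-\omega)}2\,\|\hat z\|^2-\sum_\omega d^\theta\|\hat f\|\|\hat z\|.\tag{2.3}$$

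Summing $\|f(z_{i+m})-f(z_i)\|^2\le\beta^2\|z_{i+m}-z_i\|^2$ over $i$, we obtain

$$\sum_\omega\psi(\omega)\|\hat f\|^2\le\beta^2\sum_\omega\psi(\omega)\|\hat z\|^2\tag{2.4}$$

for $\psi(\omega)=1-\cos m\omega$. Now $\cos^h\omega$ is a convex combination of the functions $\cos m\omega$, and $d^\theta=2^{\theta/2}\sum_hc_h(\theta/2)(1-\cos^h\omega)$. So (2.4) also holds for $\psi=d^\theta$. By (2.3) and the Cauchy–Schwarz inequality,

$$Q\ge\sum_\omega d^\theta\Big(\cos\frac{\theta(\pi-\omega)}2-\beta\Big)\|\hat z\|^2.$$

The expression in parentheses is concave on $[0,2\pi]$, vanishes at both ends and equals $\mu$ at $\pi$. It is therefore at least $\mu\min\{\omega,2\pi-\omega\}/\pi\ge\mu d/\pi$. As $d^\theta\ge d/2$, we get

$$Q\ge\frac\mu{2\pi}\sum_\omega d^2\|\hat z\|^2\ge\frac\mu{2\pi}\sum_{i<K}\|z_{i+1}-z_i\|^2.$$

Combine this with (2.2) and $\mu=1-\cos(\pi\theta/2)\le\theta$. □

## 3. Main results

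Write $\operatorname{osc}(l,m)=\max\{\|x_i-x_j\|:l\le i,j\le m\}$. We measure the initial data by a number $R>0$ such that, for some solution $w$,

$$\|x_1-w\|\le R,\qquad\|f(w)-w\|\le(1-\beta)R.\tag{3.1}$$

**Theorem 3.1.** *Assume (C1) and (C2), and let $\epsilon_n\ge0$ satisfy $\sum\epsilon_n<\infty$ or $\epsilon_n/\alpha_n\to0$. There is a grid $m_1<m_2<\cdots$, depending only on $\alpha,\beta,\kappa$, the control sequences and $\{\epsilon_n\}$, with the following property.*

*Let $\{x_n\}$ be generated by (1.1) from any admissible data. Suppose that (3.1) holds for some $w\in\Omega$ and that $\|e_n\|\le R\epsilon_n$. Then, for all $K\ge1$ and $k_0<k_1<\dots<k_K$,*

$$\sum_{i=1}^K\operatorname{osc}(m_{k_{i-1}},m_{k_i})^2\le\frac{c_*R^2}{(1-\beta)^3}\,K^{1-2/p},\tag{3.2}$$

*where $c_*$ is an absolute constant. Moreover, $\{x_n\}$ converges strongly to $q=P_\Omega f(q)$.*

The theorem of [25] follows on taking $\epsilon_n=\|e_n\|$ and $R\ge1$ large.

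*Proof.* We use only Lemma 2.3 and Lipschitz estimates, which are unaffected by a rescaling of the norm. So let $R=1$. Until Step 5, assume that $e_n=0$, so that $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_nx_n$. The closed unit ball $\mathcal B$ about $w$ is invariant under $f$ and $W_n$, and hence contains every $x_n$. Put $d_n=D_n(x_n)$.

*Step 1. Two basic inequalities.* For $y\in\mathcal B$,

$$\|x_{n+1}-y\|^2=\alpha_n\|f(x_n)-y\|^2+(1-\alpha_n)\|W_nx_n-y\|^2-\alpha_n(1-\alpha_n)\|f(x_n)-W_nx_n\|^2.$$

Since $\mathcal B$ has diameter at most $2$, we have

$$\|W_nx_n-y\|^2\le\|x_n-y\|^2+4D_n(y),\qquad(1-\alpha_n)\|f(x_n)-W_nx_n\|^2\ge\|Nx_n\|^2-4(\alpha_n+d_n).$$

Expanding $f(x_n)-y=(x_n-y)-Nx_n$, we obtain

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\alpha_n\langle Nx_n,y-x_n\rangle+4\alpha_n(\alpha_n+d_n)+4D_n(y).\tag{3.3}$$

For a finite interval $\mathcal I$ of indices, put $[\mathcal I]=\sum_{n\in\mathcal I}\alpha_n$. Lemma 2.3(b) gives $\|x_{n+1}-w\|^2\le\|x_n-w\|^2+\alpha_n-c'd_n^2$ with $c'=c\inf\gamma_n$. Thus $c'\sum_{\mathcal I}d_n^2\le1+[\mathcal I]$. Let $\sigma(m)=\sup_{n\ge m}(\alpha_n+\sqrt{\alpha_n/c'})$, which tends to zero. By the Cauchy–Schwarz inequality,

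$$\sum_{n\in\mathcal I}\alpha_n(\alpha_n+d_n)\le\sigma(m)(1+[\mathcal I])\qquad\text{if }\mathcal I\subset[m,\infty).\tag{3.4}$$

*Step 2. The grid.* Let $\xi_1=0$ and $\xi_{n+1}=(1-\mu\alpha_n)\xi_n+\epsilon_n$. Then $\xi_n\to0$ by Lemma 2.2. Put $\eta_k=2^{-k}$. Choose $m_1<m_2<\cdots$ successively so that, with $\mathcal I_k=[m_k,m_{k+1})$,

$$\sigma(m_k)\le\eta_k,\qquad\sup_{n\ge m_k}\xi_n\le\eta_k,\qquad[\mathcal I_k]\ge\frac1{\eta_k},\qquad\sigma(m_{k+1})\sum_{n<m_k}\Lambda_n\le\eta_k.$$

These choices do not involve the operators. Put $Q_k(y)=\sum_{n<m_k}D_n(y)$. By Lemma 2.3(c) and (3.4),

$$\sum_{n\in\mathcal I}\alpha_nQ_k(x_n)\le\eta_k(1+[\mathcal I])\qquad\text{if }\mathcal I\subset[m_{k+1},\infty).\tag{3.5}$$

*Step 3. Sampling the blocks.* Let $Z_1,Z_2,\dots$ be independent random vectors, where $Z_k=x_n$ and the index $n\in\mathcal I_k$ is chosen with probability $\alpha_n/[\mathcal I_k]$. By (3.5),

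$$\mathbb E\,Q_k(Z_j)\le2\eta_k\qquad(j>k).\tag{3.6}$$

Summing (3.3) over $\mathcal I_k$ and dividing by $2[\mathcal I_k]$ gives

$$\mathbb E\langle NZ_k,y-Z_k\rangle\ge-5\eta_k-Q_{k+1}(y)\qquad(y\in\mathcal B).\tag{3.7}$$

By independence and (3.6), it follows that

$$\mathbb E\langle NZ_k,Z_j-Z_k\rangle\ge-6\eta_k\qquad(j\ge k+2).\tag{3.8}$$

*Step 4. Two samples control the iterates between them.* Let $j\ge k+5$, and put

$$E_{kj}=\mathbb E\|Z_j-Z_k\|^2+\big|\mathbb E\langle NZ_k,Z_j-Z_k\rangle\big|,\qquad u_n=\mathbb E\|x_n-Z_j\|^2.$$

Strong monotonicity of $N$ gives

$$
\begin{aligned}
\langle Nx_n,Z_j-x_n\rangle\le{}&-\mu\|x_n-Z_j\|^2+\langle NZ_j-NZ_k,Z_j-x_n\rangle\\
&+\langle NZ_k,Z_j-Z_k\rangle-\langle NZ_k,x_n-Z_k\rangle.
\end{aligned}
$$

The second term on the right is at most $\frac\mu2\|x_n-Z_j\|^2+\frac2\mu\|Z_j-Z_k\|^2$. Take $y=Z_j$ in (3.3), take expectations, and use (3.7) with $y=x_n$. The result is

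$$u_{n+1}\le(1-\mu\alpha_n)u_n+\alpha_nb_n+4\,\mathbb ED_n(Z_j),\tag{3.9}$$

where $b_n=\frac4\mu E_{kj}+10\eta_k+2Q_{k+1}(x_n)+4(\alpha_n+d_n)$. By (3.4) and (3.5), every interval $\mathcal I\subset[m_{k+2},\infty)$ satisfies

$$\sum_{n\in\mathcal I}\alpha_nb_n\le b(1+[\mathcal I]),\qquad b=\tfrac4\mu E_{kj}+15\eta_k.$$

Let $m_{k+3}\le n\le m_{j-1}$. Iterating (3.9) from $m_{k+2}$ gives

$$u_n\le4e^{-\mu/\eta_{k+2}}+\sum_{l=m_{k+2}}^{n-1}\alpha_lb_l\,e^{-\mu(\alpha_{l+1}+\dots+\alpha_{n-1})}+4\,\mathbb EQ_{j-1}(Z_j).$$

Group the indices $l$ by the integer part of $\alpha_{l+1}+\dots+\alpha_{n-1}$. Each group is an interval with $[\mathcal I]\le2$, so the middle term is at most $3b/(1-e^{-\mu})\le6b/\mu$. The first term is at most $\eta_k/\mu$, and the last is at most $4\eta_k$ by (3.6). Hence $u_n\le100\mu^{-2}(E_{kj}+\eta_k)$, and

$$\operatorname{osc}(m_{k+3},m_{j-1})^2\le400\mu^{-2}(E_{kj}+\eta_k).\tag{3.10}$$

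*Step 5. Conclusion.* The terms of (3.2) with $i\le3$ are at most $4$ each. For $i\ge4$, apply (3.10) with $(k,j)=(k_{i-1}-3,\,k_i+1)$. When $i$ runs through one residue class modulo $7$, the members of these pairs form an increasing list of at most $2K$ indices, with gaps of at least $2$.

The mapping $f$ acts pointwise as a $\beta$-contraction on the Hilbert space of square integrable $H$-valued random vectors. By (3.8), Lemma 2.4 applies there, with $L=6$, to the samples indexed by the list. So the numbers $E_{kj}$ of one residue class add up to at most $72\pi\mu^{-1}(2K)^{1-\theta}$. Since $\sum\eta_k\le1$, we obtain (3.2).

If $\{x_n\}$ were not Cauchy, there would be $\varepsilon>0$ and $k_0<k_1<\cdots$ for which every term of (3.2) exceeds $\varepsilon^2$. This is impossible for large $K$. So $x_n\to q$ for some $q$. By (3.4), $\liminf d_n=0$. Since $D_1(x_n)\le\Lambda_1d_n$, we get $q\in\Omega$. Letting $k\to\infty$ in (3.7) gives $\langle Nq,y-q\rangle\ge0$ for $y\in\Omega\cap\mathcal B$. As $R$ could have been chosen arbitrarily large, this holds for all $y\in\Omega$. Hence $q=P_\Omega f(q)$.

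Finally, allow errors, and let $\{\tilde x_n\}$ be the exact sequence with $\tilde x_1=x_1$. Then

$$\|x_{n+1}-\tilde x_{n+1}\|\le(1-\mu\alpha_n)\|x_n-\tilde x_n\|+\|e_n\|,$$

so $\|x_n-\tilde x_n\|\le\xi_n$. The limit is unchanged, and the $i$th oscillation in (3.2) changes by at most $2\eta_{k_{i-1}}$. Increasing $c_*$ finishes the proof. □

**Corollary 3.2.** *In Theorem 3.1, let $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$. Put $l_0=m_1$, and let $l_{i+1}$ be the least grid point not smaller than $l_i+g(l_i)$. Then $\operatorname{osc}(l_i,l_i+g(l_i))\le\varepsilon$ for some $i\le(c_*\mu^{-3})^{p/2}(R/\varepsilon)^p$.*

*Proof.* If the inequality fails for $i=0,\dots,K-1$, then (3.2) gives $K\varepsilon^2\le c_*\mu^{-3}R^2K^{1-2/p}$. □

We next remove the grid for a fixed mapping and regular weights.

**Theorem 3.3.** *Let $T:H\to H$ be nonexpansive, let $f$ be a $\beta$-contraction, and let (3.1) hold for some $w\in\mathrm{Fix}(T)$. Let*

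$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,\qquad\alpha_n=\frac a{n^\rho+a},\quad a>0.$$

*Assume either that $0<\rho<1$, or that $\rho=1$ and $a(1-\beta)>1/p$. Then, for all $n_0<n_1<\dots<n_K$,*

$$\sum_{i=1}^K\|x_{n_i}-x_{n_{i-1}}\|^2\le c(\beta,a,\rho)\,R^2K^{1-2/p}.\tag{3.11}$$

*Proof.* Again let $R=1$, so that all points below lie in $\mathcal B$. Constants implied by $\lesssim$, $\asymp$ and $O$ depend only on $\beta,a,\rho$.

*Step 1. The implicit curve.* For $t>0$, let $z(t)$ be the fixed point of the contraction $(f+tT)/(1+t)$; see [4, 23]. Thus $Nz(t)+t(I-T)z(t)=0$. If $Nx+t(I-T)x=-e$, then the monotonicity of $I-T$ gives, for every $s>0$,

$$(t/s-1)\langle Nz(s),x-z(s)\rangle\ge\mu\|x-z(s)\|^2-\|e\|\|x-z(s)\|.\tag{3.12}$$

Put $G(s,t)=\langle Nz(s),z(t)-z(s)\rangle$. Taking $x=z(t)$, we get

$$\mu\|z(t)-z(s)\|^2\le(t/s-1)G(s,t).\tag{3.13}$$

So $G(s,t)\ge0$ for $s<t$, and Lemma 2.4 applies, with $L=4$, to any points of the curve taken in order.

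Suppose that $s<t\le(1+\mu/4)s$. Take a partition $s=u_0<\dots<u_k=t$ and put $\ell=\sum\|z(u_{i+1})-z(u_i)\|$. Since $\sum(u_{i+1}/u_i-1)\le\mu/4$, (3.13) and the Cauchy–Schwarz inequality give

$$4\ell^2\le\sum_iG(u_i,u_{i+1})=G(s,t)+\sum_i\langle Nz(u_i)-Nz(s),z(u_{i+1})-z(u_i)\rangle\le G(s,t)+2\ell^2.$$

Therefore

$$\big(\text{length of }z\text{ on }[s,t]\big)^2\le G(s,t)\qquad\text{if }s<t\le(1+\mu/4)s.\tag{3.14}$$

*Step 2. Recursions.* Put $t_n=n^\rho/a$, so that $\alpha_n=1/(1+t_n)$. Write

$$\zeta_n=z(t_n),\quad\Delta_n=x_{n+1}-x_n,\quad v_n=x_{n+1}-f(x_n),\quad\lambda_n=\frac{\alpha_n-\alpha_{n+1}}{1-\alpha_{n+1}}\le\frac{\alpha_n}{n+1}.$$

The last inequality is an equality if $\rho=1$. We have

$$Nx_n+t_n(I-T)x_n=-\Delta_n/\alpha_n.\tag{3.15}$$

The mapping $\alpha_nf+(1-\alpha_n)T$ is a $(1-\mu\alpha_n)$-contraction. It fixes $\zeta_n$, sends $x_n$ to $x_{n+1}$, and sends $x_{n+1}$ to $x_{n+2}-\lambda_nv_{n+1}$. Hence

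$$\|x_{n+1}-\zeta_{n+1}\|\le(1-\mu\alpha_n)\|x_n-\zeta_n\|+\|\zeta_{n+1}-\zeta_n\|,\tag{3.16}$$

$$\|\Delta_{n+1}-\lambda_nv_{n+1}\|\le(1-\mu\alpha_n)\|\Delta_n\|.\tag{3.17}$$

For $m\ge0$, let $\mathcal J_m=[2^m,2^{m+1}]\cap\mathbb N$.

*Step 3. The case $\rho<1$.* If $0\le u_n\le2$ and $u_{n+1}\le(1-\mu\alpha_n)u_n+O(\alpha_nn^{-b})$ with $0<b\le1$, then $u_n\lesssim n^{-b}$. This follows by induction from the first $n$ with $\mu n\alpha_n\ge2$. By (3.13), $\|\zeta_{n+1}-\zeta_n\|\lesssim1/n$. So (3.16) and (3.17) give $\|x_n-\zeta_n\|\lesssim n^{\rho-1}$ and $\|\Delta_n\|\lesssim1/n$.

On $\mathcal J_m$, the sequence $x_n-\zeta_n$ thus has length $O(1)$ and size $O(2^{m(\rho-1)})$. Along any partition of $\mathcal J_m$, its increments have $\ell^2$-norm $O(2^{m(\rho-1)/2})$. These bounds are summable in $m$. By Minkowski's inequality, the increments of $x_n-\zeta_n$ along $n_0<\dots<n_K$ have $\ell^2$-norm $O(1)$. Lemma 2.4, applied to the points $\zeta_{n_i}$, now gives (3.11).

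*Step 4. The case $\rho=1$: restarted sequences.* Put $\nu=a\mu$ and $P_n=\prod_{i<n}(1-\mu\alpha_i)^{-1}$, so that $P_n\asymp n^\nu$. Fix $h$ with $1/p<h<\min\{\nu,1\}$, and put $\iota=\min\{\nu-h,1\}$. Let $\tau_m=2^m/a$ and

$$g_m=\big(\text{length of }z\text{ on }[\tau_{m-1},\tau_{m+2}]\big)+G(\tau_{m-1},\tau_{m+2})^{1/2}\qquad(m\ge0).$$

These intervals do not overlap when $m$ stays in one residue class modulo $3$. Each splits into $O(1)$ pieces to which (3.14) applies. Lemma 2.4, used once for the intervals and once for the pieces, gives $\sum_{m\in E}g_m^2\lesssim|E|^{1-\theta}$ for every nonempty finite set $E$.

As with the frequency envelopes of [20], we pass to the slowly varying majorant $\bar g_m=2^{-\iota m}+\sum_{j\ge0}2^{-\iota|m-j|}g_j$. By its definition and Minkowski's inequality,

$$\bar g_j\le2^{\iota|m-j|}\bar g_m,\qquad\sum_{m\in E}\bar g_m^2\lesssim|E|^{1-\theta}.\tag{3.18}$$

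For $k\ge0$, let $\{x^k_n\}_{n\ge2^k}$ obey the same recursion as $\{x_n\}$, starting from $x^k_{2^k}=\zeta_{2^k}$. Let $m\ge k$ and $n\in\mathcal J_m$. Iterating (3.16) for both sequences, we get

$$\|x_n-\zeta_n\|+\|x_n^k-\zeta_n\|\lesssim2^{-\nu m}+\sum_{j\le m}2^{-\nu(m-j)}g_j\le\bar g_m.\tag{3.19}$$

The contraction property then yields

$$\|x_n-x_n^k\|\lesssim2^{-\nu(m-k)}\bar g_k\le2^{-h(m-k)}\bar g_m.\tag{3.20}$$

*Step 5. The speed of a restarted sequence.* In this step, $\Delta_n$ and $v_n$ refer to $\{x_n^k\}$, so $\Delta_{2^k}=0$. For $j\ge k$, put

$$L_j=2^j\max_{2^j\le n<2^{j+1}}\|\Delta_n\|,\qquad M_j=\bar g_j(\bar g_j+L_j),\qquad z_-=z(\tau_{j-1}),\qquad z_+=z(\tau_{j+2}).$$

Let $n\in\mathcal J_j$. Then $\|\Delta_n\|/\alpha_n\lesssim L_j+\bar g_j$; at $n=2^{j+1}$ this uses (3.17) and $2^{-j}\le\bar g_j$. Also, $\|x^k_n-z_\pm\|\lesssim\bar g_j$ by (3.19). We have $t_n/\tau_{j-1}\ge2$ and $t_n/\tau_{j+2}\le\frac12$. So (3.12) and (3.15) give

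$$-\langle Nz_-,x_n^k-z_-\rangle\lesssim M_j,\qquad\langle Nz_+,x_n^k-z_+\rangle\lesssim M_j.$$

Together with the identity

$$\langle Nz_-,x_n^k-z_-\rangle=G(\tau_{j-1},\tau_{j+2})+\langle Nz_--Nz_+,x_n^k-z_+\rangle+\langle Nz_+,x_n^k-z_+\rangle,$$

this shows that $|\langle Nz_-,x^k_n-z_-\rangle|\lesssim M_j$ on $\mathcal J_j$. For $2^j\le n<2^{j+1}$, we also have $\|v_n-Nz_-\|\lesssim\bar g_j$. Since the terms $\langle Nz_-,\Delta_n\rangle$ telescope,

$$\Big|\sum_{n\in\mathcal I}\langle v_n,\Delta_n\rangle\Big|\lesssim M_j\qquad\text{for every interval }\mathcal I\subset[2^j,2^{j+1}).\tag{3.21}$$

Squaring (3.17) gives, for $n>2^k$,

$$P_n^2\|\Delta_n\|^2\le P_{n-1}^2\|\Delta_{n-1}\|^2+2P_n^2\lambda_{n-1}\langle v_n,\Delta_n\rangle.$$

The weight $P_n^2\lambda_{n-1}$ is a product of two positive monotone sequences. Its maximum and its total variation on $\mathcal J_j$ are therefore $O(2^{(2\nu-2)j})$. Summation by parts and (3.21) yield

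$$2^{(2\nu-2)l}L_l^2\lesssim\sum_{j=k}^l2^{(2\nu-2)j}\bar g_j(\bar g_j+L_j)\qquad(l\ge k).$$

Put $X=\max_{k\le l\le m}2^{(\nu-1)l}L_l$ and $Y=\sum_{j=k}^m2^{(\nu-1)j}\bar g_j$. Then $X^2\lesssim Y^2+XY$, so $X\lesssim Y$. By (3.18), $\nu-\iota\ge h$ and $h<1$, we conclude that

$$L_m\lesssim\sum_{j=k}^m2^{(1-h)(m-j)}\bar g_m\lesssim2^{(1-h)(m-k)}\bar g_m.\tag{3.22}$$

*Step 6. Summation.* Given $n<n'$ in $\mathcal J_m$, choose $k\le m$ with $2^k\le n'-n<2^{k+1}$. By (3.20) and (3.22),

$$\|x_{n'}-x_n\|\lesssim\big((n'-n)/2^m\big)^h\,\bar g_m.\tag{3.23}$$

Call a pair $(n_{i-1},n_i)$ short if it lies in one $\mathcal J_m$, and long otherwise. For a long pair, (3.19) gives

$$\|x_{n_i}-x_{n_{i-1}}\|\lesssim\|\zeta_{n_i}-\zeta_{n_{i-1}}\|+\bar g_m+\bar g_{m'},\qquad m=\lfloor\log_2n_{i-1}\rfloor<m'=\lfloor\log_2n_i\rfloor.$$

An index occurs at most once as $m$ and at most once as $m'$. By Lemma 2.4 and (3.18), the long pairs contribute $O(K^{1-\theta})$ to (3.11).

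If $\mathcal J_m$ contains $K_m\ge1$ short pairs, they contribute $O\big(\bar g_m^2K_m^{\max\{1-2h,0\}}\big)$, by (3.23) and Hölder's inequality. For $h\ge\frac12$, (3.18) finishes the proof. For $h<\frac12$, note that at most $K2^{-l}$ indices $m$ have $2^l\le K_m<2^{l+1}$. By (3.18), the short pairs contribute at most a constant times

$$\sum_{l\ge0}2^{l(1-2h)}(K2^{-l})^{1-\theta}\lesssim K^{1-\theta},$$

because $2h>\theta$. □

Taking $T=W_n$ gives the following result for the splitting method.

**Corollary 3.4.** *In Theorem 3.1, let $e_n=0$, let $r_n$, $s_n$, $\delta_n$ and $\beta_n/(1-\alpha_n)$ be constant, and let $\alpha_n$ be as in Theorem 3.3. Then (3.11) holds. In particular, if $\|x_{n_i}-x_{n_{i-1}}\|\ge\varepsilon$ along $n_0<\dots<n_K$, then $K\le c(\beta,a,\rho)^{p/2}(R/\varepsilon)^p$.*

Taking $\beta=0$ and $a=\rho=1$ sharpens Wittmann's convergence theorem [21] for the weights $1/(n+1)$. For linear $T$, this is the inequality of [11], up to the constant.

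**Corollary 3.5.** *Let $T:H\to H$ be nonexpansive with a fixed point. Let $x_1=u$ and $x_{n+1}=\frac1{n+1}u+\frac n{n+1}Tx_n$. There is an absolute constant $c_{**}$ such that, for all $n_0<n_1<\cdots$,*

$$\sum_{i\ge1}\|x_{n_i}-x_{n_{i-1}}\|^2\le c_{**}\operatorname{dist}(u,\mathrm{Fix}(T))^2.$$

To prove sharpness, we use the Mandelbrot–Van Ness kernels of fractional Brownian motion [16].

**Theorem 3.6.** *Let $\beta\in[0,1)$, assume (C1) and (C2), and let $\mathcal M\subset\mathbb N$ be infinite. For every $K\ge1$, there are admissible data on $H=L^2(\mathbb R)$ and indices $n_0<\dots<n_K$ in $\mathcal M$ such that (3.1) holds and the sequence (1.1), with $e_n=0$, satisfies*

$$\|x_{n_i}-x_{n_{i-1}}\|\ge\tfrac12(1-\beta)RK^{-1/p}\qquad(1\le i\le K).$$

*One can take $C=H$, $F=0$, $B=0$, $S=I$, $A$ linear and $f$ affine.*

*Proof.* Let $\chi=1/p-1/2\in(-\frac12,0]$. Define $k_t^+(s)=(s-t)^\chi$ for $s>t$ and $k_t^-(s)=(t-s)^\chi$ for $s<t$, both being zero elsewhere. The differences $k_t^\pm-k_{t'}^\pm$ belong to $L^2(\mathbb R)$. By scaling, their norm is $c_0|t-t'|^{1/p}$ for some $c_0>0$. By Euler's integral for the gamma function (see also [8]), their Fourier transforms are

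$$\Gamma(1+\chi)(\pm\mathrm i\omega)^{-1-\chi}(e^{-\mathrm i\omega t}-e^{-\mathrm i\omega t'}).$$

Let $U$ be the isometry of real $L^2(\mathbb R)$ with Fourier multiplier $e^{\mathrm i(\pi/p)\operatorname{sgn}\omega}$. For $\omega>0$,

$$\frac{(-\mathrm i\omega)^{-1-\chi}}{(\mathrm i\omega)^{-1-\chi}}=\mathrm ie^{\mathrm i\pi/p},\qquad1-\beta e^{\mathrm i\pi/p}=-\sin(\pi/p)\,\mathrm ie^{\mathrm i\pi/p},$$

because $\beta=\cos(\pi/p)$. The conjugate identities hold for $\omega<0$. Thus

$$(I-\beta U)(k_t^+-k_1^+)=-\sin(\pi/p)(k_t^--k_1^-).$$

Define

$$f(x)=\beta Ux+\sin(\pi/p)(k_1^--k_0^-),\qquad q_t=k_t^+-k_1^+\quad(0\le t\le1).$$

Let $H_t$ be the subspace of functions that vanish on $(-\infty,t)$. Then $q_t\in H_t$, while $Nq_t=-\sin(\pi/p)(k_t^--k_0^-)$ is orthogonal to $H_t$. Hence $q_t=P_{H_t}f(q_t)$. Take $x_1=w=0$ and $R=c_0/\mu$, so that (3.1) holds.

Let $E_0=(-\infty,0)$ and $E_i=[\frac{i-1}K,\frac iK)$ for $1\le i\le K$. For numbers $0<a_i\le1/\alpha$, let $A_j$ be multiplication by $\sum_{i\le j}a_i1_{E_i}$. This operator is inverse-strongly monotone with constant $\alpha$, and its kernel is $H_{j/K}$. By Theorem 3.1, the iterates for $A=A_j$ converge to $q_{j/K}$.

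We choose $a_j$ and $n_j\in\mathcal M$ successively, so that the iterates for $A_j$ satisfy

$$\|x_{n_i}-q_{i/K}\|<\tfrac14c_0K^{-1/p}\qquad(0\le i\le j).\tag{3.24}$$

For $j=0$, take $a_0=1/\alpha$ and $n_0$ large. For $j\ge1$, each iterate depends continuously on $a_j$, and $a_j=0$ gives $A_{j-1}$. So the inequalities with $i<j$ persist for some small $a_j>0$. Convergence then supplies $n_j>n_{j-1}$.

Take $A=A_K$. Since $\|q_{i/K}-q_{(i-1)/K}\|=c_0K^{-1/p}$ and $c_0=\mu R$, the assertion follows from (3.24). □

Thus the order $K^{1-2/p}$ is attained in (3.2), whatever grid is used. With constant parameters, it is also attained in (3.11). The order $(R/\varepsilon)^p$ in Corollary 3.2 is attained by taking $\mathcal M$ to be the grid, $g(m_1)=n_1-m_1$ and $g(n_i)=n_{i+1}-n_i$ for $1\le i<K$.

**Remark 3.7.** The grid cannot be omitted under the hypotheses of [25] alone. Take $H=C=\mathbb R$, $F=0$, $B=0$, $S=I$, $f\equiv1$, $x_1=0$, $e_n=0$, $\alpha=s_n=1$ and $\gamma_n=\frac12$. For $k=2,3,\dots$ in turn, let $\alpha_n$ switch $k$ times between the values $4^{-k}$ and $2\cdot4^{-k}$, in runs of length $4^{k+1}$. If $Ax=2\cdot4^{-k}x$, then

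$$x_{n+1}=x_n+\alpha_n(1-x_n)-4^{-k}x_n.$$

The runs of stage $k$ end alternately within $e^{-8}$ of $\frac12$ and of $\frac23$. So there are $k$ jumps larger than $\frac17$, with $R=1$ and with control sequences that do not depend on the choice of $A$.

**Remark 3.8.** Theorem 3.3 fails if $\rho=1$ and $a(1-\beta)<1/p$. Let $T$ be the rotation of the plane through a small angle $\omega>0$, let $f=\beta I$, and let $\|x_1\|=1$. Then $\|x_{n+1}-x_n\|$ is of exact order $n^{-\nu'}$, where $\nu'=a(1-\beta\cos\omega)<1/p$. The first $K$ squared increments therefore have a sum of order $K^{1-2\nu'}$, which violates (3.11). The borderline case $a(1-\beta)=1/p$ is not treated here.

## References

[1] J. Avigad, J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems, **35** (2015), 1009–1027.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

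[3] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

[4] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24** (1967), 82–90.

[5] P. L. Combettes, S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6** (2005), 117–136.

[6] N. Dumitru, L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, arXiv:2611.27798 (2026).

[7] V. J. Ervin, J. P. Roop, *Variational formulation for the stationary fractional advection dispersion equation*, Numer. Methods Partial Differential Equations, **22** (2006), 558–576.

[8] A. Erdélyi et al., *Tables of integral transforms, Vol. I*, McGraw-Hill, New York (1954).

[9] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., **91** (2022), 2059–2094.

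[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[11] R. L. Jones, I. V. Ostrovskii, J. M. Rosenblatt, *Square functions in ergodic theory*, Ergodic Theory Dynam. Systems, **16** (1996), 267–305.

[12] U. Kohlenbach, *On quantitative versions of theorems due to F. E. Browder and R. Wittmann*, Adv. Math., **226** (2011), 2764–2795.

[13] U. Kohlenbach, P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, J. Math. Anal. Appl., **507** (2022), 125823.

[14] D. Körnlein, *Quantitative strong convergence for the hybrid steepest descent method*, arXiv:1610.00517 (2016).

[15] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[16] B. B. Mandelbrot, J. W. Van Ness, *Fractional Brownian motions, fractional noises and applications*, SIAM Rev., **10** (1968), 422–437.

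[17] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[18] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27** (2017), 640–660.

[19] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454 (2026).

[20] T. Tao, *Global regularity of wave maps II. Small energy in two dimensions*, Comm. Math. Phys., **224** (2001), 443–544.

[21] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58** (1992), 486–491.

[22] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[23] H.-K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298** (2004), 279–291.

[24] G. Zames, P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, **6** (1968), 89–108.

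[25] Y. Zhang, Y. Li, *Splitting methods for a convex feasibility problem in Hilbert spaces*, J. Nonlinear Sci. Appl., **9** (2016).
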